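# Finitely many spectral moments are asymptotically sufficient for ARMA modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider Gaussian ARMA$(n,m)$ processes, $n,m\ge1$, with no pole-zero cancellation and no roots on the unit circle. We show that $n$ covariance lags, $m$ inverse covariance lags and $\max(n,m)$ cepstral coefficients, computed from a lag-window spectral estimate, asymptotically retain all the Fisher information in the data. No finite window of covariances and cepstral coefficients does so. As a consequence, the convex procedure of Georgiou and Lindquist, followed by one convex quadratic program, attains the Cramér-Rao bound from a fixed number of moments. When $|n-m|\le1$, our number of moments is the least possible among all integrals of smooth functions of frequency and spectral density. For ARMA$(n,n)$ models it is $3n$. We also prove that finitely many moments are asymptotically sufficient for every minimal, stable and stably invertible multivariable model.

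## I. INTRODUCTION

Autoregressive models owe much of their success to a single fact. A window of $n+1$ sample covariances determines, through a convex problem, a stable model which is asymptotically as accurate as the maximum-likelihood estimate. With a moving-average part this fails, and one is accustomed to choosing between simple moment methods and accurate likelihood methods [18].

Georgiou and Lindquist [10], following Byrnes, Enqvist and Lindquist [3], [4], recovered much of the autoregressive picture. An ARMA$(n,m)$ model is determined, through a convex problem, by $n+1$ moments of the spectral density and $m$ moments of its logarithm. They suggest using this for system identification, which leaves a statistical question. How much information is lost when a record is replaced by these moments? Is there any fixed, finite list of moments which loses none?

In this paper we answer both questions. The moments of [10] lose information in at least $m$ directions, and so does every longer finite window of the same kind. The missing ingredient is the moments of the *reciprocal* of the spectral density. With these included, $n+m+\max(n,m)$ moments lose nothing. For an ARMA$(1,1)$ model they are just the arithmetic, geometric and harmonic means of the spectrum. We also prove a lower bound which applies to arbitrary smooth spectral moments. It shows that our list is as short as possible when $|n-m|\le1$. It also shows that AR, MA and ARMA$(1,1)$ models are the only ones for which as many moments as parameters can be enough.

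The inefficiency of finitely many sample covariances goes back to Whittle [21] and was analyzed in [16], [13]. Covariance methods approach the Cramér-Rao bound as the window grows [20], and for finite samples there is in general no sufficient statistic of fixed dimension [1]. Inverse covariances were introduced by Cleveland [5]. Their efficiency for pure MA models underlies Durbin's method [7] (see also [2]). Moments of general powers of the spectrum, and their efficiency taken one at a time, are studied in [17], [14]. For vector processes, Zhu and Zorzi [22] recently proposed a consistent estimator based on generalized cepstral matching. Efficient non-iterative estimators are well known, e.g., [12], but they return to the data with filters built from a preliminary model. The moments used here do not depend on the unknown parameters, and their number does not depend on the sample size. To our knowledge, neither their joint sufficiency for mixed models nor a lower bound of this kind has been established before.

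Section II formulates the problem. Section III gives the sufficiency conditions and states the lower bound, whose proof is postponed to Section V. The estimator is constructed in Section IV. Section VI treats vector processes, and Section VII contains examples.

## II. FORMULATION OF THE PROBLEM

Write $d\mu=d\theta/2\pi$ on $[-\pi,\pi]$ and $x=\cos\theta$. Let $\Pi_k$ be the space of real polynomials in $x$ of degree at most $k$. It is spanned by $1,\cos\theta,\dots,\cos k\theta$, and $\Pi_{-1}=\{0\}$. The model class $\mathcal M_{n,m}$ consists of the spectral densities

$$\Phi=\frac PQ,\qquad P=1+\sum_{k=1}^m p_k\cos k\theta,\qquad Q=\sum_{k=0}^n q_k\cos k\theta,$$

where $P$ and $Q$ are positive for all $\theta$, coprime, and of exact degrees $m$ and $n$. The parameter $\xi=(p_1,\dots,p_m,q_0,\dots,q_n)$ ranges over an open subset of $\mathbb R^d$, where $d=n+m+1$.

Let $h=\partial\log\Phi/\partial\xi$, and let $\mathcal T$ be the span of its components. Its elements are $(Q\,\delta P-P\,\delta Q)/(PQ)$ with $\int\delta P\,d\mu=0$. If the numerator vanishes, coprimeness makes $\delta P$ a constant multiple of $P$, so $\delta P=\delta Q=0$. Counting dimensions gives

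$$\mathcal T=\frac{\Pi_{n+m}}{PQ}.\tag{1}$$

By a *spectral moment* we mean a functional

$$\eta(\Phi)=\int g(\cos\theta,\Phi)\,d\mu,\qquad g=g(x,y)\in C^\infty\big([-1,1]\times(0,\infty)\big).\tag{2}$$

Its *sensitivity* at $\Phi$ is $\gamma=\Phi\,g_y(\cos\theta,\Phi)$, so that $\delta\eta=\int\gamma\,\delta\log\Phi\,d\mu$. The basic examples are the covariances, cepstral coefficients and inverse covariances

$$r_k=\int\Phi\cos k\theta\,d\mu,\qquad c_k=\int\log\Phi\,\cos k\theta\,d\mu,\qquad s_k=\int\frac{\cos k\theta}{\Phi}\,d\mu .$$

Their sensitivities are $\Phi\cos k\theta$, $\cos k\theta$ and $-\Phi^{-1}\cos k\theta$, respectively.

Suppose that we observe $y_1,\dots,y_N$ from a zero-mean Gaussian process with spectral density $\Phi\in\mathcal M_{n,m}$. Let $\hat r_k=N^{-1}\sum_{t=1}^{N-|k|}y_ty_{t+|k|}$, and set

$$I_N=\sum_{|k|<N}\hat r_ke^{ik\theta},\qquad \hat\Phi=\sum_{|k|\le H}\hat r_ke^{ik\theta},$$

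where $H/\log N\to\infty$ and $H^4/N\to0$. If $\hat\Phi$ is not positive, we add a constant to make it so. Each moment is estimated by $\eta(\hat\Phi)$. Define

$$Z_N(\gamma)=\sqrt N\int\gamma\Big(\frac{I_N}{\Phi}-1\Big)d\mu,\qquad \mathbb I=\frac12\int hh^{\mathsf T}d\mu .$$

We use two classical facts [6], [19]. First, for any vector $\gamma$ of smooth even functions, $Z_N(\gamma)$ converges in law to $\mathcal N(0,\,2\int\gamma\gamma^{\mathsf T}d\mu)$. Second, the log-likelihood ratio of $\xi+v/\sqrt N$ to $\xi$ equals

$$\tfrac12v^{\mathsf T}Z_N(h)-\tfrac12v^{\mathsf T}\mathbb Iv+o_P(1).\tag{3}$$

Thus $\mathbb I$ is the Fisher information per sample, and $\mathbb I^{-1}$ is the asymptotic Cramér-Rao bound.

**Lemma 1:** For every spectral moment, $\sqrt N\big(\eta(\hat\Phi)-\eta(\Phi)\big)=Z_N(\gamma)+o_P(1)$.

*Proof:* The covariances decay geometrically, so the Gaussian fourth-moment formula gives $\sup_kE(\hat r_k-r_k)^2=O(1/N)$. Hence $\hat\Phi-\Phi=O_P(H/\sqrt N)$ in the Wiener norm, i.e., the $\ell^1$ norm of the Fourier coefficients. In particular, with probability tending to one no constant is added. By Taylor's formula,

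$$\eta(\hat\Phi)-\eta(\Phi)=\int\frac\gamma\Phi(\hat\Phi-\Phi)\,d\mu+O_P(H^2/N).$$

The Fourier coefficients $f_k$ of $\gamma/\Phi$ are absolutely summable. Replacing $\hat\Phi$ by $I_N$ therefore changes the integral by at most $\sum_{|k|>H}|f_k|(|r_k|+|\hat r_k-r_k|)=o_P(N^{-1/2})$. ∎

Now let $\eta$ be a vector of moments, and let $\mathcal V$ be the span of their sensitivities. The Jacobian of $\eta$ with respect to $\xi$ is $J=\int\gamma h^{\mathsf T}d\mu$, and its asymptotic covariance is $\Sigma=2\int\gamma\gamma^{\mathsf T}d\mu$. The information in the moments is

$$\mathbb I_\eta=J^{\mathsf T}\Sigma^{+}J=\frac12\int(\pi h)(\pi h)^{\mathsf T}d\mu,$$

where $\Sigma^+$ is the pseudoinverse and $\pi$ is the orthogonal projection onto $\mathcal V$ in $L^2(\mu)$. Consequently

$$\operatorname{rank}(\mathbb I-\mathbb I_\eta)=d-\dim(\mathcal T\cap\mathcal V).\tag{4}$$

We call the moments *(asymptotically) sufficient at* $\Phi$ if $\mathbb I_\eta=\mathbb I$, that is, if $\mathcal T\subseteq\mathcal V$. This is the familiar requirement that the moments span the score [9], [13].

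If the moments are sufficient, then by Lemma 1 the likelihood ratio (3) depends on the data only through $\eta(\hat\Phi)$, up to $o_P(1)$. Conversely, consider an estimator which is a differentiable function of $\eta(\hat\Phi)$ and returns the true parameter on exact moments. By the Gauss-Markov inequality its asymptotic covariance is at least $\mathbb I_\eta^{-1}$. It can thus attain the Cramér-Rao bound only if the moments are sufficient.

## III. SUFFICIENCY CONDITIONS

Throughout this section and the next, $\nu=\max(n,m)$.

**Theorem 2:** Let $n,m\ge1$ and $\Phi\in\mathcal M_{n,m}$. Then the following hold:

- (i) The $n+m+\nu$ moments
$$r_0,\dots,r_{n-1},\qquad c_0,\dots,c_{\nu-1},\qquad s_0,\dots,s_{m-1}\tag{5}$$
are sufficient at $\Phi$.
- (ii) For the moments $r_0,\dots,r_{K-1}$, $c_0,\dots,c_{L-1}$, $s_0,\dots,s_{M-1}$, with any $K,L,M\ge0$,
$$\operatorname{rank}(\mathbb I-\mathbb I_\eta)\ge\max(n-K,0)+\max(m-M,0),$$
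with equality whenever $L\ge\nu$.
- (iii) The moments $r_0,\dots,r_{2n-1}$, $s_0,\dots,s_{2m-1}$ are sufficient at $\Phi$.

The proof rests on a polynomial identity.

**Lemma 3:** The linear map

$$(A,B,C)\mapsto AP^2+BPQ-CQ^2\tag{6}$$

is a bijection from $\Pi_{n-1}\times\Pi_{\nu-1}\times\Pi_{m-1}$ onto $\Pi_{n+m+\nu-1}$.

*Proof:* Each term has degree at most $n+m+\nu-1$, and the two spaces have equal dimension. If the image is zero, then $Q$ divides $A$ and $P$ divides $C$, by coprimeness. The degree bounds force $A=C=0$, and then $B=0$. ∎

*Proof of Theorem 2:* For the windows in (ii),

$$PQ\,\mathcal V=P^2\,\Pi_{K-1}+PQ\,\Pi_{L-1}+Q^2\,\Pi_{M-1},\tag{7}$$

whereas $PQ\,\mathcal T=\Pi_{n+m}$ by (1). For the moments (5), Lemma 3 shows that (7) equals $\Pi_{n+m+\nu-1}$, which contains $\Pi_{n+m}$. This proves (i).

For (ii), let $\rho$ send a polynomial to its pair of remainders modulo $Q$ and modulo $P$. Since $P$ is invertible modulo $Q$ and vice versa, the image of (7) under $\rho$ has dimension $\min(K,n)+\min(M,m)$. The kernel of $\rho$ on $\Pi_{n+m}$ is spanned by $PQ$. Hence

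$$\dim(\mathcal T\cap\mathcal V)\le1+\min(K,n)+\min(M,m),\tag{8}$$

and (4) gives the stated inequality.

Now let $L\ge\nu$, and take any $A,C$ with $\deg A<\min(K,n)$ and $\deg C<\min(M,m)$. Dividing $AP^2-CQ^2$ by $PQ$ gives a quotient in $\Pi_{\nu-1}$. The remainder therefore lies both in (7) and in $\Pi_{n+m}$, and it has the same image under $\rho$ as $AP^2-CQ^2$. The polynomial $PQ$ also lies in both spaces, so equality holds in (8).

For (iii), the map $(A,C)\mapsto AP^2-CQ^2$ is injective on $\Pi_{2n-1}\times\Pi_{2m-1}$, because $P^2$ and $Q^2$ are coprime. Its range is then all of $\Pi_{2n+2m-1}$, which contains $\Pi_{n+m}$. ∎

Taking $M=0$ in (ii), we see that any finite window of covariances and cepstral coefficients loses information in at least $m$ directions. Once $K\ge n$ and $L\ge\nu$, each of the first $m$ inverse covariances restores exactly one direction.

The list (5) exceeds the number of parameters by $\nu-1$. One might hope to shorten it by using filter banks, fractional powers of $\Phi$, or other nonlinearities. The next theorem limits what any such choice can achieve. It is proved in Section V.

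**Theorem 4:** Let $n,m\ge1$. Suppose that $\ell$ spectral moments of the form (2) are sufficient at every point of some nonempty open subset of $\mathcal M_{n,m}$. Then

$$\ell\ge\begin{cases}3n,&n=m,\\ n+m+\min(n,m)+1,&n\ne m.\end{cases}$$

In particular, if $|n-m|\le1$, the least possible number of moments is $n+m+\nu$.

**Corollary 5:** There exist $n+m+1$ spectral moments which are sufficient on a nonempty open subset of $\mathcal M_{n,m}$ if and only if $m=0$, or $n=0$, or $n=m=1$.

*Proof:* By (1), the moments $r_0,\dots,r_n$ are sufficient when $m=0$, and $s_0,\dots,s_m$ are sufficient when $n=0$. The case $n=m=1$ is in Theorem 2(i). In all other cases Theorem 4 gives $\ell\ge n+m+2$. ∎

## IV. ATTAINING THE CRAMÉR-RAO BOUND

Let $\eta$ be the vector (5), and write $\eta(\xi)$ for its value at the model $\xi$. Solving the square linear system (6), with the components of $PQh$ as right-hand sides, gives a matrix $\Gamma(\xi)$ such that

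$$h=\Gamma(\xi)\,\gamma .\tag{9}$$

Its rows are the cosine coefficients of the solutions $(A,B,C)$. By Lemma 3, $\Gamma$ is continuous on $\mathcal M_{n,m}$. The estimator has two steps.

*Step 1.* Solve the convex problem of [10]: minimize

$$\int P\log\frac{P}{Q\hat\Phi}\,d\mu$$

over nonnegative $P\in\Pi_m$ and $Q\in\Pi_n$ with $\int P\,d\mu=\int Q\hat\Phi\,d\mu=1$. Call a solution $(\tilde P,\tilde Q)$, with parameter $\tilde\xi$. If it is not in $\mathcal M_{n,m}$, set $\hat\xi=\tilde\xi$ and stop.

*Step 2.* Put $\Delta=\frac12\Gamma(\tilde\xi)\big(\eta(\hat\Phi)-\eta(\tilde\xi)\big)$. Let $\hat\xi=\tilde\xi+v$, where $v$ minimizes

$$\tfrac12v^{\mathsf T}\mathbb I(\tilde\xi)\,v-\Delta^{\mathsf T}v$$

subject to the convex constraints $P\ge\tilde P/2$ and $Q\ge\tilde Q/2$ on the polynomials of $\tilde\xi+v$.

The constraints keep the model stable and minimum phase. The data enter only through (5) and the two moments $r_n$ and $c_m$. Step 2 is a Fisher scoring step in which the score is obtained from the moments, without returning to the record.

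**Theorem 6:** Let $n,m\ge1$, and let the data be Gaussian with spectral density $\Phi\in\mathcal M_{n,m}$ and parameter $\xi$. Then

$$\sqrt N(\hat\xi-\xi)=\tfrac12\mathbb I^{-1}Z_N(h)+o_P(1),$$

and hence $\sqrt N(\hat\xi-\xi)$ converges in law to $\mathcal N(0,\mathbb I^{-1})$.

*Proof:* The map $\xi\mapsto(r_0,\dots,r_n,c_1,\dots,c_m)$ has nonsingular Jacobian, as is known from [4]. Indeed, if $u=\delta P/P-\delta Q/Q$ is orthogonal to the sensitivities of these moments, then it is orthogonal to $\delta P-\Phi\,\delta Q=Pu$, so $u=0$.

By Lemma 1 and the inverse function theorem, with probability tending to one some model in $\mathcal M_{n,m}$, at distance $O_P(N^{-1/2})$ from $\xi$, matches these moments of $\hat\Phi$ exactly. It satisfies $\int Q\hat\Phi\,d\mu=\int P\,d\mu=1$. By [10, Theorems 3 and 1(iii)], a normalized pair matching these moments is a minimizer in Step 1, and it is the only one if it is coprime and of maximal degree. Hence $\tilde\xi-\xi=O_P(N^{-1/2})$.

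Lemma 1 now gives

$$\sqrt N\big(\eta(\hat\Phi)-\eta(\tilde\xi)\big)=Z_N(\gamma)-J\sqrt N(\tilde\xi-\xi)+o_P(1).$$

By (9), $\Gamma Z_N(\gamma)=Z_N(h)$ and $\Gamma J=2\mathbb I$. Since $\Gamma$ is continuous,

$$\sqrt N\,\Delta=\tfrac12Z_N(h)-\mathbb I\sqrt N(\tilde\xi-\xi)+o_P(1).$$

The unconstrained minimizer $v=\mathbb I(\tilde\xi)^{-1}\Delta$ is $O_P(N^{-1/2})$, so it is feasible with probability tending to one. Adding $\sqrt Nv$ to $\sqrt N(\tilde\xi-\xi)$ gives the claim. ∎

## V. PROOF OF THEOREM 4

We expand the integrands in Taylor series at a well-chosen point, rescale so that only monomials survive, and then count exponents. The first two steps adapt the technique of initial monomials from commutative algebra [8, Chapter 15].

Give $\alpha=(i,j)\in\mathbb N^2$ the weight $i+\sqrt2\,j$, and write $\beta\prec\alpha$ if $\beta$ has smaller weight. Distinct indices have distinct weights. A *staircase* is a finite set $\{(i,j):0\le i<k_j\}$ with $k_0\ge k_1\ge\cdots$.

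**Lemma 7:** Let $F_1,\dots,F_\ell$ be smooth on a nonempty open set $\Omega\subset\mathbb R^2$. There are a point $(x_0,y_0)\in\Omega$ and a staircase $S$ with the following property. In the variables $u=x-x_0$ and $w=y-y_0$, the span of the Taylor series of the $F_k$ has a basis

$$G_{ij}=u^iw^j+(\text{terms of greater weight}),\qquad(i,j)\in S.\tag{10}$$

*Proof:* For $\zeta\in\Omega$ let $v_\alpha(\zeta)=(\partial^\alpha F_k(\zeta))_{k=1}^\ell$. Let $S(\zeta)$ be the set of $\alpha$ for which $v_\alpha(\zeta)$ is not in the span of the $v_\beta(\zeta)$ with $\beta\prec\alpha$. Gaussian elimination gives a basis (10) indexed by $S(\zeta)$. Among the index sets whose vectors form a basis of the span of all $v_\alpha(\zeta)$, the set $S(\zeta)$ is the unique one of least total weight.

Choose $\zeta_0$ so that $|S(\zeta_0)|$ is maximal and, subject to this, its total weight is minimal. The minimum exists because only finitely many totals lie below any bound. Put $S=S(\zeta_0)$. Near $\zeta_0$ the vectors $v_\alpha$, $\alpha\in S$, remain independent, so by maximality they remain a basis. By minimality, $S(\zeta)=S$ there.

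For $\alpha\notin S$ we therefore have $v_\alpha=\sum_{\beta\in S,\,\beta\prec\alpha}a_\beta v_\beta$ near $\zeta_0$, with smooth coefficients $a_\beta$. Differentiating in $x$ or in $y$ shows that neither $\alpha+(1,0)$ nor $\alpha+(0,1)$ is in $S$. Hence $S$ is a staircase. ∎

We turn to the theorem. Replacing $\Phi$ by $1/\Phi$ and $g(x,y)$ by $g(x,1/y)$ interchanges $n$ and $m$ and preserves $\mathcal T$ and $\mathcal V$. We may therefore assume $m\ge n$.

Let the moments have integrands $g_1,\dots,g_\ell$ and be sufficient on the open set $\mathcal U$. Put $F_k=y^2\,\partial g_k/\partial y$. Multiplying the inclusion $\mathcal T\subseteq\mathcal V$ by $\Phi$ gives

$$\Pi_{n+m}/Q^2\subseteq\operatorname{span}\{F_k(x,\Phi(x))\},\qquad\Phi=P/Q\in\mathcal U.\tag{11}$$

Fix $\Phi_0\in\mathcal U$. The graphs of $t\Phi_0$ over $(-1,1)$, for $t$ near $1$, cover an open set $\Omega$. Apply Lemma 7 to this set. Since $|S|\le\ell$, it is enough to bound $|S|$ from below.

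Let $\mathcal Z$ be the affine space of pairs $(R,Q)$ of polynomials in $u$ with

$$\deg R\le m,\qquad R(0)=0,\qquad\deg Q\le n,\qquad Q(0)=1 .$$

Because $m\ge n$, the pairs for which $y_0+R/Q$ belongs to $\mathcal U$ form a nonempty open subset of $\mathcal Z$. For these pairs, (11) shows that the formal power series

$$G_{ij}(u,R/Q),\quad(i,j)\in S,\qquad\text{and}\qquad u^l/Q^2,\quad0\le l\le n+m,\tag{12}$$

span a space of dimension at most $|S|$. Each coefficient of each series is a polynomial function on $\mathcal Z$. The dimension bound says that certain minors in these coefficients vanish, so it holds on all of $\mathcal Z$.

Given $(R,Q)\in\mathcal Z$ and $t>0$, apply the bound to the pair $\big(t^{\sqrt2}R(u/t),\,Q(u/t)\big)$, and then replace $u$ by $tu$. Up to nonzero constant factors, the second family in (12) is unchanged, and the first becomes

$$t^{-i-\sqrt2j}\,G_{ij}\big(tu,\;t^{\sqrt2}R/Q\big).$$

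As $t\to0$ this converges coefficientwise to $u^i(R/Q)^j$. Rank cannot increase in a limit, so

$$\dim\operatorname{span}\Big(\{u^i(R/Q)^j:(i,j)\in S\}\cup\{u^l/Q^2:0\le l\le n+m\}\Big)\le|S|.\tag{13}$$

These are now rational functions. After multiplication by a fixed power of $Q$ they are polynomials whose coefficients depend continuously on $(R,Q)$. Scaling $R$ and $Q$ together does not affect (13), so it extends to $Q(0)\ne0$, and then by continuity to every nonzero $Q$ of degree at most $n$.

Put $e=|S|-d$. The second family in (13) has dimension $d$, so $e\ge0$. We use (13) twice.

First take $R=u^m$ and $Q=u^n$. The second family consists of the powers of $u$ with exponents $-2n,\dots,m-n$. The first has exponents $i+j(m-n)$, of which at most $e$ distinct values can exceed $m-n$. The rows $j=0$ and $j=1$ of the staircase give

$$k_0\le e+1+m-n,\qquad k_1\le e+1.\tag{14}$$

If $e\ge n$, then $|S|\ge2n+m+1$ and we are done. Suppose that $e\le n-1$. Then (14) gives $k_j\le k_0\le m$ for all $j$. Now take $R=u^m$ and $Q=1$. The exponents $i+jm$, $(i,j)\in S$, are distinct, so the first family alone has dimension $|S|$. By (13), these exponents include all of $0,\dots,n+m$.

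If $n<m$, the exponent $n+m$ requires $(n,1)\in S$. Then $k_1\ge n+1$, contradicting (14). If $n=m$, the exponent $n-1$ requires $k_0\ge n$. Then (14) gives $e\ge n-1$, that is, $|S|\ge3n$. This proves the lower bound. For $|n-m|\le1$ it equals $n+m+\nu$, which is attained by (5). ∎

## VI. VECTOR PROCESSES

Consider a $p$-variate Gaussian process with spectral density $\Phi=WW^*$, where

$$W(z)=D+zC(I-zF)^{-1}G=\sum_{k\ge0}W_kz^k,\qquad z=e^{i\theta},$$

and $W^*(z)=W(1/z)^{\mathsf T}$. The realization is real and minimal, with $n\ge1$ states. The matrix $D$ is lower triangular with positive diagonal. The eigenvalues of $F$ (the poles) and of $F_\times=F-GD^{-1}C$ (the zeros) lie in the open unit disc. In this section $\nu$ denotes the larger of the observability and controllability indices, so that $\nu\le n$, and generically $\nu=\lceil n/p\rceil$.

The sensitivity of a statistic $\eta$ is now the Hermitian function $\gamma$, with real Fourier coefficients, for which

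$$\delta\eta=\int\operatorname{tr}\big(\gamma\,W^{-1}\delta\Phi\,W^{-*}\big)\,d\mu .$$

The space $\mathcal T$ consists of the functions $W^{-1}\Phi'W^{-*}$, where a prime denotes the derivative along any variation of $(F,G,C,D)$. The two facts quoted in Section II hold with $Z_N(\gamma)=\sqrt N\int\operatorname{tr}\gamma(W^{-1}I_NW^{-*}-I)\,d\mu$ and the trace inner product [6], [19]. The proof of Lemma 1 applies to the statistics below, which are smooth in the Wiener norm and have rational sensitivities. Sufficiency again means $\mathcal T\subseteq\mathcal V$, and it is inherited by every smoothly parameterized submodel.

Let $R_k$ and $S_k$ be the Fourier coefficients of $\Phi$ and $\Phi^{-1}$. In place of cepstral coefficients we use the Markov parameters $W_k$, which Mullis and Roberts [15] combined with covariances. For $p=1$ the two are equivalent [4].

**Theorem 8:** Under the above assumptions the following hold:

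- (i) If $F$ and $F_\times$ have no common eigenvalue, then $R_k$, $S_k$ and $W_k$, $0\le k\le\nu$, are sufficient at $\Phi$.
- (ii) If $F$ and $F_\times$ have a common nonzero eigenvalue, then no finite windows of these three sequences are sufficient at $\Phi$.
- (iii) In all cases, the Fourier coefficients of $\Phi$, $\Phi^{-1}$ and $\Phi\otimes\Phi^{-1}$ with $|k|\le\kappa n$ are sufficient at $\Phi$, where $\kappa$ is an absolute constant.

*Proof of (i):* Let $\Lambda$ range over the Hermitian trigonometric matrix polynomials of degree at most $\nu$ with real coefficients. The sensitivities of the three windows span the functions

$$W^*\Lambda W,\qquad W^{-1}\Lambda W^{-*},\qquad\Lambda,\tag{15}$$

respectively. The first two follow by differentiation. For the third, write a nearby spectral factor as $W(I+X)$, with $X$ causal and $X_0$ lower triangular. The derivative at zero of $X\mapsto(I+X)(I+X)^*$ is $X\mapsto X+X^*$, an isomorphism onto the Hermitian functions in the Wiener norm. Hence the factor depends smoothly on $\Phi$. Moreover, $\delta W_0,\dots,\delta W_\nu$ are in linear bijection with the coefficients of index $0,\dots,\nu$ of $W^{-1}\delta\Phi W^{-*}$.

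Put $E=(I-zF)^{-1}$, $E_\times=(I-zF_\times)^{-1}$ and $C_\times=D^{-1}C$. Then $W^{-1}=D^{-1}-zC_\times E_\times GD^{-1}$ and $W^{-1}CE=C_\times E_\times$. An element of $\mathcal T$ is $X+X^*$, where $X=W^{-1}W'$ equals

$$D^{-1}D'+zD^{-1}C'EG+zC_\times E_\times(G'-GD^{-1}D')+z^2C_\times E_\times(F'-GD^{-1}C')EG.\tag{16}$$

Since the spectra are disjoint, $F'-GD^{-1}C'=F_\times U-UF$ for some matrix $U$. The last term of (16) is then $zC_\times(E_\times U-UE)G$. Hence there are matrices $M_1,M_2$ such that

$$X_j=M_1F^{j-1}G+C_\times F_\times^{\,j-1}M_2,\qquad j\ge1.\tag{17}$$

We match the first term of (17) for $j>\nu$. The echelon form [11, Chapter 2] provides polynomial matrices $A,B$ of degree at most $\nu$ with $AW=B$, where $\det A$ is a nonzero constant multiple of $\det(I-zF)$. Thus $B$ is invertible on the closed unit disc, and we write $B^{-1}=\sum_k\beta_kz^k$. For a polynomial matrix $Y$ of degree less than $\nu$, take $\Lambda=A^*Y+Y^*A$. Then

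$$W^*\Lambda W=B^*YW+W^*Y^*B .$$

The second summand has no coefficients of index $j>\nu$. For such $j$, the coefficient of the first is

$$\Big(\sum_lB_l^{\mathsf T}MF^l\Big)F^{j-\nu}G,\qquad M=\sum_{k=0}^{\nu-1}Y_kCF^{\nu-1-k}.$$

By observability, $M$ can be any $p\times n$ matrix. The choice $M=\sum_k\beta_k^{\mathsf T}M_1F^{\nu-1+k}$ makes this coefficient equal to $M_1F^{j-1}G$.

The same construction applies to $(W^{-1})^{\mathsf T}$, whose observability index is the controllability index of $(F_\times,G)$, and hence of $(F,G)$. After transposition it gives a function $W^{-1}\Lambda W^{-*}$ which matches the second term of (17) for $j>\nu$. Subtracting both functions from $X+X^*$ leaves a Hermitian trigonometric polynomial of degree at most $\nu$. By (15), $\mathcal T\subseteq\mathcal V$.

*Proof of (ii):* Let $\lambda\ne0$ be a common eigenvalue, and let $E$ and $E_\times$ have poles of orders $a\ge1$ and $b\ge1$ at $z_0=1/\lambda$. The functions $W^*$, $W^{-*}$ and $X^*$ are analytic at $z_0$. Whatever the degree of $\Lambda$, the functions (15) thus have poles of order at most $\max(a,b)$ there. By controllability and observability, $EG$ and $C_\times E_\times$ have poles of exact orders $a$ and $b$. Varying only $F$ in (16), a suitable $F'$ gives a pole of order $a+b$. Hence $\mathcal T\not\subseteq\mathcal V$.

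*Proof of (iii):* Call a function *short* if its entries are real Laurent polynomials in $z$ with exponents $O(n)$, the implied constant being absolute. We first show that

$$\Phi'=\Phi Y_1\Phi+Y_2\Phi+\Phi Y_3+Y_4\tag{18}$$

with short $Y_1,\dots,Y_4$.

Write $\Phi=R_0+\Phi_++\Phi_+^*$, where $\Phi_+=zCE\bar G$ and $\bar G$ depends smoothly on the realization. The Hankel operator of $\Phi$ is that of $W$ multiplied by an invertible Toeplitz operator. It therefore has rank $n$, and $(F,\bar G)$ is controllable. Choose $K$ with $F+\bar GK$ nilpotent. Then $V=(I-zF-z\bar GK)^{-1}$ is short, and

$$CE=CV-\Phi_+KV.$$

Dually, observability gives $E\bar G=V_1+V_2\Phi_+$ with short $V_1,V_2$.

Next, $\chi=\det(I-zF)$ and $\chi^*$ have no common zeros, so $\varphi\chi+\psi\chi^*=1$ for some short scalars $\varphi,\psi$. Therefore

$$\Phi_+=\psi\chi^*\,\Phi+\big(\varphi\chi\Phi_+-\psi\chi^*\Phi_+^*\big),$$

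and the bracket is short. Substitute these three identities into

$$\Phi_+'=zC'E\bar G+zCE\bar G'+z^2CEF'E\bar G.$$

Adding the adjoint and $R_0'$ gives (18).

The functions $z^n\chi\chi^*$ and $z^n\chi\chi^*\Phi_{ij}$ are polynomials of degree at most $2n$. Let $q$ be the first of them divided by their greatest common divisor. Then $q$ and $q\Phi$ are short. Bézout's identity provides an affine function $f(\Psi)$ of a matrix variable $\Psi$, with short coefficients, such that $f(\Phi)=1/q$. Define

$$g(\Psi)=\operatorname{tr}(Y_1\Psi-Y_4\Psi^{-1})+f(\Psi)\operatorname{tr}\big[(\Psi^{-1}Y_2+Y_3\Psi^{-1})(q\Psi-q\Phi)\big].$$

The last trace equals $q\operatorname{tr}(Y_2+Y_3)-\operatorname{tr}\Psi^{-1}(Y_2\,q\Phi+q\Phi\,Y_3)$. So $\int g(\Psi)\,d\mu$ is an affine function of the Fourier coefficients of $\Psi$, $\Psi^{-1}$ and $\Psi\otimes\Psi^{-1}$ with $|k|=O(n)$. That trace vanishes at $\Psi=\Phi$, so by (18) the differential of $\int g\,d\mu$ there is

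$$\int\operatorname{tr}\big[(Y_1+\Phi^{-1}Y_2+Y_3\Phi^{-1}+\Phi^{-1}Y_4\Phi^{-1})\,\delta\Psi\big]d\mu=\int\operatorname{tr}\big(\Phi^{-1}\Phi'\Phi^{-1}\delta\Psi\big)d\mu .$$

Its sensitivity is $W^{-1}\Phi'W^{-*}$, which was an arbitrary element of $\mathcal T$. ∎

## VII. EFFICIENT MOMENT MATCHING: CASE STUDIES

Consider first the model $y_t-ay_{t-1}=\sigma(w_t+bw_{t-1})$, where $w_t$ is standard Gaussian white noise, $0<|a|,|b|<1$ and $a+b\ne0$. The sufficient moments are $r_0$, $c_0$ and $s_0$. Here $\sigma^2=e^{c_0}$, and

$$\alpha:=r_0e^{-c_0}-1=\frac{(a+b)^2}{1-a^2},\qquad\beta:=s_0e^{c_0}-1=\frac{(a+b)^2}{1-b^2}.$$

With $\tau=1/\beta-1/\alpha$, these equations have the solution

$$a=\frac{t(1+\tau)}2,\qquad b=\frac{t(1-\tau)}2,\qquad t=\pm\Big(\frac1\alpha+\frac{(1+\tau)^2}4\Big)^{-1/2},\tag{19}$$

where the sign is that of $c_1=a+b$.

Apply (19) to any nonconstant $\hat\Phi$. Jensen's inequality gives $\alpha,\beta>0$. The resulting model is always stable and minimum phase, since $1-a^2=t^2/\alpha$ and $1-b^2=t^2/\beta$. It is also efficient, because its normalized error in $\xi$ is asymptotically $J^{-1}Z_N(\gamma)=\frac12\mathbb I^{-1}Z_N(h)$. By comparison, the procedure of [10] estimates $a+b$ by $c_1(\hat\Phi)$, with asymptotic variance $1$. The Cramér-Rao bound for $a+b$ is $1-a^2b^2$, so the gain can be arbitrarily large.

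An ARMA$(2,2)$ model has five parameters. The six moments $r_0,r_1,c_0,c_1,s_0,s_1$ are sufficient throughout $\mathcal M_{2,2}$. By Theorem 4, no five spectral moments are sufficient on any open subset, however small.

Finally, consider a stable, strictly causal plant $T$ with a nonzero pole, driven by white noise and observed in independent white noise. With unit variances, the joint input-output process has

$$W=\begin{pmatrix}1&0\\T&1\end{pmatrix},\qquad W^{-1}=\begin{pmatrix}1&0\\-T&1\end{pmatrix}.$$

Its poles and zeros coincide. The exceptional case of Theorem 8(ii) therefore occurs in ordinary identification problems, and statement (iii) covers it.

## VIII. CONCLUDING REMARKS

Covariances and cepstral coefficients determine an ARMA model through a convex problem, but they do not retain all the information in the data. A short window of inverse covariances supplies the rest, and Lemma 3 converts the enlarged set of moments into the score.

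The results are asymptotic at a fixed model. They are not uniform near cancellations or roots on the unit circle, and the estimates of $c_k$ and $s_k$ rely on a spectral estimate whose resolution grows with the sample size. For $|n-m|\ge2$ and $n,m\ge1$ we have not determined the least number of sufficient moments. It lies between $n+m+\min(n,m)+1$ and $n+m+\max(n,m)$.
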